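# An elementary proof of D'Haultfoeuille's completeness theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a regressor is a function of the sum of an instrumental index with full support and an error that is independent of the instruments given the covariates. Suppose also that the error has a continuous density, and a characteristic function that is zero-free and smooth outside a finite set. D'Haultfoeuille (2011) showed that bounded completeness then holds, and that polynomial or full completeness holds under further growth and tail conditions. I derive all three conclusions from one short uniqueness argument for convolution equations, with a separate classical argument for gaussian errors. The proof uses no tauberian theorem, Banach algebra or distribution theory. The original requirement that the index be absolutely continuous is not needed.

## 1 Introduction

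A random vector $X$ is called complete for a random vector $Z$ when the implication

$$
\mathbb E[h(X)\mid Z]=0\ \text{ a.s.}\quad\Longrightarrow\quad h(X)=0\ \text{ a.s.} \tag{1.1}
$$

holds for every real function $h$ with $h(X)$ integrable. Restricting $h$ to bounded functions gives bounded completeness, and restricting it to functions of polynomial growth gives P-completeness. Such conditions identify nonparametric instrumental regressions (Newey and Powell, 2003) and models with measurement error (Hu and Schennach, 2008).

D'Haultfoeuille (2011, theorem 2.1) gives sufficient conditions for all three properties when $X$ depends on $Z$ through an index plus an independent error. His proof treats them separately. Bounded completeness comes from Wiener's tauberian theorem, following Ghosh and Singh (1966). P-completeness requires a truncation, two limits in the space of tempered distributions, and lemma 2.1 of Mattner (1992) together with the end of the proof of Mattner's theorem 1.3. Completeness is quoted from Mattner's criterion for location families, which rests on a local convolution theorem for Fourier transforms of tempered distributions.

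Similar convolution equations arise in Liouville theorems for nonlocal operators. Fall and Weth (2016) divide test functions by the symbol, then apply the structure theorem for distributions supported at a point. Berger et al. (2024, theorem 7) obtain the uniqueness result behind the bounded and polynomial cases from inversion in a weighted convolution algebra, a method going back to Beurling (1938). It requires a pointwise growth bound that is not available for full completeness. Grzywny and Kwaśnicki (2025) give a general framework based on convolutions and products of distributions.

This paper proves the whole theorem with ordinary integrals. A smoothed version of any solution of the convolution equation turns out to have a mean value property at every scale. The textbook proof of Liouville's theorem then makes it a polynomial, and the equation forces this polynomial to vanish. The only Fourier analysis required is that the transform is injective on $L^1$, turns convolutions into products, and is a bijection of the Schwartz space (Rudin, 1991, chapter 7).

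Section two states the theorem and the uniqueness result behind it. Section three records the consequence for instrumental regression, and section four concludes. All proofs are in section five.

## 2 Main results

Write $X=(X_0,W)$ and $Z=(Z_0,W)$, where $W$ collects the shared components and $X_0\in\mathbb R^d$. The model is

$$
X_0=\mu(\nu(Z)+\varepsilon), \tag{2.1}
$$

where $\mu$ and $\nu$ are measurable maps into $\mathbb R^d$.

I require (1.1) for every measurable $h$ with $\mathbb E[|h(X)|\mid Z]<\infty$ a.s. This covers every $h$ for which the premise of (1.1) makes sense. Bounded completeness (resp. P-completeness) refers to those $h$ such that $h(\cdot,w)$ is bounded (resp. bounded by a polynomial) for $P^W$-almost all $w$. The bound may depend on $w$.

The following assumptions concern conditional laws given $W=w$, for $P^W$-almost all $w$. The constants and the finite set in them may depend on $w$.

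**A1.** $Z_0$ and $\varepsilon$ are independent.

**A2.** The support of $\nu(Z)$ is $\mathbb R^d$.

**A3.** $\varepsilon$ has a continuous density $f_{\varepsilon|W}(\cdot,w)$.

**A4.** The characteristic function of $\varepsilon$ has no zero in $\mathbb R^d$ and is $C^\infty$ outside a finite set.

**A5.** $\|\varepsilon\|$ has finite moments of every order, and $\|\mu(t)\|\le B(1+\|t\|)^j$ for some $B,j\ge0$ and all $t$.

**A6.** Either $\varepsilon$ is gaussian, or there are $C$ and $k$ such that, for all $x,y\in\mathbb R^d$,

$$
f_{\varepsilon|W}(x+y,w)\le C(1+\|x\|^2)^k f_{\varepsilon|W}(y,w).
$$

These are the assumptions of D'Haultfoeuille (2011), with two of them relaxed. His A2 also asks that the law of the index be absolutely continuous. His A5 uses unconditional moments and the bound $B\|t\|^j$.

**Theorem 2.1** *In model (2.1), under A1–A4:*

*1) $X$ is bounded complete for $Z$;*

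*2) if A5 also holds, $X$ is P-complete for $Z$;*

*3) if A6 also holds, $X$ is complete for $Z$.*

Given $W=w$, the premise of (1.1) becomes an equation $f*g=0$, where $f$ is the density of $-\varepsilon$ and $g=h(\mu(\cdot),w)$. Apart from the gaussian case, the three sets of hypotheses have a common consequence: $f*|g|$ grows at most polynomially. The next proposition shows that this is enough. Throughout, $\hat f(\xi)=\int e^{-i\xi'x}f(x)\,dx$.

**Proposition 2.2** *Let $f$ and $g$ be measurable complex functions on $\mathbb R^d$. Suppose that $f$ is integrable, that $\hat f$ has no zero and is $C^\infty$ outside a finite set $A$, and that $|f|*|g|$ is bounded by a polynomial. If $f*g=0$, then $g=0$ almost everywhere.*

This is a criterion of the kind established by Mattner (1992), and I claim no novelty for the statement. The separate treatment of the frequencies in $A$ also comes from his paper, which I describe from its summary and from D'Haultfoeuille's use of it.

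The individual devices in the proof are familiar too. Step 2 divides a test function by $\hat f$, as in Fall and Weth (2016). Step 3 is the usual derivative estimate for harmonic or band-limited functions. Step 4 is the injectivity of the windowed Fourier transform (see Gröchenig, 2001). The simplification lies in combining them so that $\hat g$ is never defined. There is then no product $\hat f\hat g$ to justify and no distribution supported on $A$ to classify.

## 3 Implications for the nonparametric instrumental regression

Complete (2.1) with an outcome equation

$$
Y=\varphi(X)+\eta,\qquad \mathbb E[\eta\mid Z]=0, \tag{3.1}
$$

where $Y$ and $\varphi(X)$ are integrable. Theorem 2.1 gives the identification result of D'Haultfoeuille (2011, proposition 3.1) under the relaxed assumptions above.

**Proposition 3.1** *Under (2.1), (3.1) and A1–A4, $\varphi$ is identified up to $P^X$-null sets in each of the following cases:*

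*1) $\varphi(\cdot,w)$ is known to be bounded for almost all $w$;*

*2) A5 holds and $\varphi(\cdot,w)$ is known to be bounded by a polynomial for almost all $w$;*

*3) A6 holds.*

The index may for instance be discrete given $W$, provided that its atoms are dense in $\mathbb R^d$.

## 4 Conclusion

Gaussian errors aside, the three completeness properties in theorem 2.1 follow from a single growth condition on $f*|g|$. The argument relies on the smoothness assumed in A4, so it does not reprove Wiener's theorem, which makes that smoothness unnecessary in part 1. I do not settle whether smoothness can be dropped in part 3. Grzywny and Kwaśnicki (2025, theorem 1.9) show that division by a merely continuous zero-free symbol can fail in a related setting.

## 5 Proofs

Let $\langle x\rangle=1+\|x\|$, so that $\langle x\pm y\rangle\le\langle x\rangle\langle y\rangle$. The letter $C$ denotes a finite constant that may change from line to line.

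### 5.1 Theorem 2.1

Let $h$ belong to the relevant class, with $\mathbb E[h(X)\mid Z]=0$ a.s. Put $g_w(t)=h(\mu(t),w)$ and $f_w(x)=f_{\varepsilon|W}(-x,w)$. Then $\hat f_w$ is the characteristic function in A4. By A1, almost surely,

$$
\mathbb E[h(X)\mid Z]=(f_W*g_W)(\nu(Z)),\qquad \mathbb E[|h(X)|\mid Z]=(f_W*|g_W|)(\nu(Z)). \tag{5.1}
$$

Hence, for almost all $w$, the set

$$
D=\{u:\ (f_w*|g_w|)(u)<\infty\ \text{ and }\ (f_w*g_w)(u)=0\}
$$

carries the conditional law of $\nu(Z)$, and is dense by A2. Fix such a $w$ at which the assumptions hold, and drop it from the notation. It suffices to show that $g=0$ a.e., since the second identity in (5.1) then gives $h(X)=0$ a.s.

*All cases except the gaussian alternative of A6.* We have, for some $m\ge 0$ and all $u,t$,

$$
|g(t)|f(u-t)\le C\langle u\rangle^m H(u,t), \tag{5.2}
$$

with the following choices of $H$.

- In parts 1 and 2, $|g(t)|\le C\langle t\rangle^m$ and $\int\langle x\rangle^mf(x)\,dx<\infty$ for some $m$. This holds with $m=0$ in part 1, and by A5 in part 2. Take $H(u,t)=\langle u-t\rangle^mf(u-t)$.
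- In part 3, fix $u_0\in D$. By A6, $f(u-t)\le C\langle u-u_0\rangle^mf(u_0-t)$ for some $m$. Take $H(u,t)=|g(t)|f(u_0-t)$.

In both cases $H$ is continuous in $u$, and $\int H(u,t)\,dt$ is a finite constant. Integrating (5.2) shows that $f*|g|$ is bounded by a polynomial.

Moreover, $f*g$ is continuous. Indeed, $g(t)f(u-t)$, the right side of (5.2), and the integral in $t$ of the latter are all continuous in $u$. Continuity of $f*g$ follows by applying Fatou's lemma to the nonnegative functions $C\langle u\rangle^mH(u,t)\pm g(t)f(u-t)$, as in Pratt (1960). Since $D$ is dense, $f*g=0$ everywhere, and proposition 2.2 gives $g=0$ a.e.

*The gaussian case.* This is the classical argument for exponential families (see Lehmann, 1986). If $Q$ is the inverse covariance matrix, then $f(u-t)=f(u)f(-t)e^{u'Qt}/f(0)$. So

$$
L(s)=\int g(t)f(-t)e^{s't}\,dt
$$

converges absolutely and vanishes on the dense set $QD$. Any bounded subset of $\mathbb R^d$ lies in the convex hull of finitely many points $s_l\in QD$, and $|e^{s't}|\le\sum_l e^{s_l't}$ when $\operatorname{Re}s$ is in that hull. Thus $L$ is entire on $\mathbb C^d$. It vanishes on $\mathbb R^d$ by continuity, hence everywhere. Taking $s=-i\xi$ shows that the integrable function $g(t)f(-t)$ has zero Fourier transform. As $f>0$, we get $g=0$ a.e. ∎

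### 5.2 Proposition 2.2

Let $\mathcal S$ be the Schwartz space, and choose $m\ge0$ with $(|f|*|g|)(x)\le C\langle x\rangle^m$.

*Step 1: convolutions can be regrouped.* Let $\rho(x)=\langle x\rangle^{-m-d-1}$. Since $\rho(x-y)\ge\rho(x)\rho(y)$, we have $|f|*\rho\ge c\rho$ with $c=\int|f|\rho>0$. By Tonelli's theorem,

$$
c\,(|g|*\rho)(x)\le(|g|*|f|*\rho)(x)\le C\langle x\rangle^m\int\langle y\rangle^m\rho(y)\,dy\le C\langle x\rangle^m .
$$

Every Schwartz function is bounded by a multiple of $\rho$. So for $\phi,\chi\in\mathcal S$, the integral $(g*\phi)(x)$ converges absolutely and is $O(\langle x\rangle^m)$. Fubini's theorem gives $(g*\phi)*\chi=g*(\phi*\chi)$ and

$$
f*(g*\phi)=g*(f*\phi)=(f*g)*\phi=0 \tag{5.3}
$$

at every point.

*Step 2: a mean value property.* Let $\phi\in\mathcal S$ be such that the support of $\hat\phi$ is compact and contains at most one point of $A$. We show, in this step and the next, that $v=g*\phi$ is zero. Multiplying $f$, $g$ and $\phi$ by $e^{-ia'x}$ multiplies their convolutions by the same factor and translates $\hat f$ and $\hat\phi$ together. We may therefore assume that $A\cap\operatorname{supp}\hat\phi\subset\{0\}$.

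Choose $K\in\mathcal S$ with $\hat K=1$ near $0$, and let $K_R(x)=R^{-d}K(x/R)$ for $R\ge1$. The function

$$
\xi\mapsto\frac{\hat\phi(\xi)\,\big(1-\hat K(R\xi)\big)}{\hat f(\xi)}
$$

has compact support. It is smooth because the numerator vanishes near every point of $A$. It is therefore the transform of some $\chi\in\mathcal S$, and $\phi-\phi*K_R=f*\chi$. Convolving with $g$ and using (5.3), we obtain

$$
v=v*K_R\qquad\text{for all }R\ge1. \tag{5.4}
$$

*Step 3: Liouville's argument.* Since $v(x)=O(\langle x\rangle^m)$, we can differentiate (5.4) under the integral sign. For each fixed $x$ and multi-index $\alpha$,

$$
\partial^\alpha v(x)=R^{-|\alpha|}\int v(x-Ry)\,\partial^\alpha K(y)\,dy=O(R^{m-|\alpha|}).
$$

Letting $R\to\infty$ shows that all derivatives of order greater than $m$ vanish, so $v$ is a polynomial. If $v\neq0$, some derivative $\partial^\alpha v$, possibly of order zero, is a nonzero constant $\kappa$. By (5.4) with $R=1$, we have $\partial^\alpha v=g*(\phi*\partial^\alpha K)$. Then (5.3) gives

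$$
0=f*\partial^\alpha v=\kappa\hat f(0),
$$

which is impossible. Hence $v=0$.

*Step 4: recovering $g$.* Fix a nonzero $\phi\in\mathcal S$ such that $\operatorname{supp}\hat\phi$ is compact and so small that none of its translates contains two points of $A$. Steps 2 and 3 apply to $x\mapsto e^{i\xi'x}\phi(x)$ for every $\xi$. Thus

$$
\int g(t)\,\phi(x-t)\,e^{-i\xi't}\,dt=0\qquad\text{for all }x,\xi\in\mathbb R^d .
$$

For each $x$, the integrable function $t\mapsto g(t)\phi(x-t)$ has zero Fourier transform, so $g=0$ a.e. on $\{t:\phi(x-t)\ne0\}$. As $x$ ranges over $\mathbb Q^d$, these countably many open sets cover $\mathbb R^d$. Hence $g=0$ a.e. ∎

### 5.3 Proposition 3.1

If $\varphi$ and $\tilde\varphi$ both satisfy (3.1) and belong to the stated class, then $h=\varphi-\tilde\varphi$ belongs to that class and $\mathbb E[h(X)\mid Z]=0$. The corresponding part of theorem 2.1 gives $h(X)=0$ a.s. ∎
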